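\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}

\title{The Worst-Case Error of De-correlating Network Data\\ under a Random Node Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To learn a sparse Gaussian DAG on $p$ nodes from $n$ dependent observations, Li, Madrid Padilla and Zhou order the nodes at random, regress each node on its predecessors by the Lasso, and de-correlate the observations with a precision matrix fitted to the residuals. Given a true ordering instead, their estimator has a polynomial rate. We determine what happens under the random ordering. We assume that the observations form clusters of size $m\le n^{1/4}$, that $n\log^2n\ll p\le n^{O(1)}$, and that the DAG has bounded in-degree, variances and precision matrix. With theoretical tuning, one update started at the true precision matrix leaves a row covariance whose worst-case condition number is $1+\Theta\{(m+\log n)/\log^2n\}$. The update is therefore consistent over this class if and only if $m=o(\log^2n)$. The lower bound comes from a bounded-degree DAG in which the Lasso puts a common factor into the residuals. For $m\gg\log^3n$, a single DAG keeps all fixed points of the algorithm away from the truth, simultaneously for all Lasso penalties between the theoretical level and a small constant. For $m=o(\log^2n)$, a cross-fitted version attains the logarithmic rate with no initial estimate.
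\end{abstract}

\section{Introduction}\label{sec:intro}

Most methods for learning a directed acyclic graph (DAG) treat the rows of the data matrix $X\in\mathbb{R}^{n\times p}$ as independent. \citet{LMZ} removed this assumption by modeling the columns of $X$ as
\begin{equation}\label{eq:model}
X_j=\sum_{k}\beta^*_{kj}X_k+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N_n(0,\omega_j^{*2}\Sigma^*)\ \text{independently},
\end{equation}
where $B^*=(\beta^*_{kj})$ is the weighted adjacency matrix of a DAG with in-degree at most $s$. The row precision matrix $\Theta^*=(\Sigma^*)^{-1}$ is supported on a known network among the observations. Their block coordinate descent (BCD) algorithm alternates between Lasso regressions for $B^*$ and a graphical Lasso for $\Theta^*$. Given a topological ordering, a suitable initial value and some regularity conditions, they prove for $p\gg n$ that one iteration achieves
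\begin{equation}\label{eq:known}
\|\widehat\Theta^{(1)}-\Theta^*\|_2=O_P\Big(ms\sqrt{\log^3p/n}\Big),
\end{equation}
where $m$ bounds the degrees of the network.

A topological ordering is rarely available. For that case \citet[Section 3.3]{LMZ} run the algorithm under a random ordering, de-correlate the rows with the resulting $\widehat\Theta$, and pass the data to a standard structure learning method. They argue that $\Theta^*$ does not depend on the ordering, and that a sparse DAG is likely to stay sparse after a random reordering. They support this with experiments but give no error bound. De-correlation has since been extended to binary and mixed data \citep{CZ25,CZ26}.

Reordering is well known to create edges \citep{RTL}, but this alone does not settle the matter. The regression coefficients are only a nuisance here. Their errors are averaged over $p\gg n$ columns, so $\widehat\Theta$ can be accurate even when every regression is poor. In this paper we ask how much of \eqref{eq:known} survives. For networks made of clusters of size $m\le n^{1/4}$, and under the conditions of Section~\ref{sec:model}, we
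\begin{enumerate}
\item construct a bounded-degree DAG for which one update, started at $\Theta^*$ itself, has a scale-free error of order at least $(m+\log n)/\log^2n$;
\item prove that no DAG in our class has a larger order of error;
\item show that for larger clusters neither iterating nor retuning the Lasso over a wide range restores consistency;
\item prove that a cross-fitted version is consistent for $m=o(\log^2n)$ without an initial value.
\end{enumerate}

The example is a noisy fast Fourier transform over $\mathbb Z_3$. Under a random ordering, some outputs are regressed on many inputs, with small coefficients whose signs balance. The Lasso upsets this balance in the same direction for all these outputs, so its errors add up across columns.

Section~\ref{sec:model} describes the setting and the procedure. Section~\ref{sec:example} constructs the example. Section~\ref{sec:main} states the main results and compares them with earlier work, and Section~\ref{sec:disc} discusses their limits. The proofs are in the Appendix.

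\medskip\noindent{\bf Notations}
We write $\|\cdot\|_2$ and $\|\cdot\|_f$ for the operator and Frobenius norms of a matrix, and $\sigma_{\min},\sigma_{\max}$ for its extreme singular values. The $g\times g$ matrix of ones is $J_g$, the indicator vector of a set $S$ is $\one_S$, and $\iota_j$ is the $j$th coordinate vector. Positive constants $c,C$ may change between lines and depend only on the constants in Assumption~\ref{as:main}. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. Probabilities refer to both the data and the ordering. We put
\[
\delta_n=\frac1{\log^2n},\qquad \eta_n=\frac{m+\log n}{\log^2n}.
\]

\section{De-correlation with a Random Ordering}\label{sec:model}

\subsection{Model and Assumptions}

Under \eqref{eq:model}, $X$ is matrix normal with row covariance $\Sigma^*$ and column covariance $\Psi=(I-B^*)^{-\top}\Omega^*(I-B^*)^{-1}$, where $\Omega^*=\diag(\omega_j^{*2})$. Let $\mathcal C(s,K)$ be the class of Gaussian DAGs with
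\[
\text{in-degree at most }s,\qquad \max_j\Psi_{jj}\le K,\qquad \sigma_{\min}(\Psi)\ge 1/K.
\]
The last two quantities are also held bounded in the asymptotic results of \citet[Section 4.2]{LMZ}. The network is a disjoint union of $N=n/m$ cliques of size $m$, which we call blocks.

\begin{assumption}\label{as:main}
The constants $s\ge18$, $K\ge6$, $\gamma>1$ and $A\ge\max\{70,5K\}$ are fixed. As $n\to\infty$,
\[
n\log^2n=o(p),\qquad p\le n^\gamma,\qquad 1\le m\le n^{1/4}.
\]
The matrix $\Sigma^*$ is block diagonal, with unit diagonal and eigenvalues in $[1/K,K]$. The graphical Lasso penalty satisfies $0<\lambda_p\le n^{-1/3}$.
\end{assumption}

\subsection{The Procedure}

Draw independent uniform times $\tau_1,\dots,\tau_p\in[0,1]$, independently of $X$, and write $k\prec j$ if $\tau_k<\tau_j$. This is a uniformly random ordering. Every minimization for node $j$ is over vectors $\beta\in\mathbb R^p$ supported on $\{k:k\prec j\}$.

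The error variances are first estimated by the natural estimator of \citet{YB}. With $X^\circ$ consisting of the first row of each block,
\begin{equation}\label{eq:natural}
\hat\omega_j^2=\min_\beta\Big\{\frac1N\|X^\circ_j-X^\circ\beta\|_2^2+2\lambda_N\|\beta\|_1\Big\},\qquad \lambda_N=A\sqrt{\frac{\log p}{N}}.
\end{equation}
Given an input $\Theta'\succ0$ and a penalty $\lambda$, one BCD update computes
\begin{align}
\hat\beta_j&\in\argmin_\beta\ \frac1{2n}(X_j-X\beta)^\top\Theta'(X_j-X\beta)+\lambda\|\beta\|_1,\label{eq:lasso}\\
\widehat S&=\frac1p\sum_{j=1}^p\hat\omega_j^{-2}(X_j-X\hat\beta_j)(X_j-X\hat\beta_j)^\top,\label{eq:S}\\
\mathcal T_\lambda(\Theta')&=\argmin_{\Theta\succ0\ \text{block diagonal}}\ -\log\det\Theta+\tr(\widehat S\Theta)+\lambda_p\sum_{i,i'}|\Theta_{ii'}|.\label{eq:glasso}
\end{align}
Lasso residuals are unique, so $\mathcal T_\lambda$ is well defined. To isolate the effect of the ordering, we first give the update an exact input:
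\[
\widehat\Theta^{(1)}=\mathcal T_{\lambda_n}(\Theta^*),\qquad \lambda_n=A\sqrt{\log p/n}.
\]
When $\Sigma^*=I_n$, this input is the algorithm's default initial value.

These penalties have the form prescribed in the theory of \citet{LMZ}. Our example has unit error variances and marginal variances at most $3$. With these bounds their smallest admissible $\lambda_n$ corresponds to $A\approx71$. Their choice of $\lambda_p$ for a true ordering is $o(n^{-1/3})$ under Assumption~\ref{as:main}.

\subsection{A Scale-free Loss}

Multiplying $\widehat\Theta$ by a scalar does not affect de-correlation. We therefore measure its quality by
\[
\chi(\widehat\Theta)=\text{the ratio of the largest to the smallest eigenvalue of }\widehat\Theta\Sigma^*.
\]
This is the condition number of the row covariance of a fresh copy of $X$ after de-correlation by $\widehat\Theta$. It equals one exactly when $\widehat\Theta$ is a multiple of $\Theta^*$. Under Assumption~\ref{as:main},
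\begin{equation}\label{eq:chi}
\inf_{u>0}\|u\widehat\Theta-\Theta^*\|_2\ \ge\ \frac1K\inf_{u>0}\big\|u\,\Sigma^{*1/2}\widehat\Theta\Sigma^{*1/2}-I\big\|_2=\frac1K\cdot\frac{\chi(\widehat\Theta)-1}{\chi(\widehat\Theta)+1}.
\end{equation}

\section{A Sparse DAG That Computes a Fourier Transform}\label{sec:example}

\subsection{Construction}

Take integers $g=2^h$, $\ell$, $r$, $a$ and $\kappa\ge0$ with
\begin{equation}\label{eq:params}
r\ge9,\qquad \max\{h,r,\kappa\}\le\ell,\qquad a\ge g/5,\qquad 2a+3\ell\le g.
\end{equation}
A \emph{wire} is a pair $(y,z)\in\mathbb Z_3^r\times\mathbb Z_3$, so there are $w=3^{r+1}$ wires. A \emph{gate} is a $w\times w$ matrix. Besides the identity, we use the gate $U_0=I\otimes J_3/3$, which averages over $z$, and the gates
\[
U_i[(y,z),(y',z')]=\frac1{\sqrt3}\,\one\{y_k=y_k'\text{ for all }k\ne i\}\Big(\one\{z-z'=y_iy'_i\}-\frac13\Big),\qquad i=1,\dots,r.
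\]
Each wire is carried by a bundle of $g$ nodes indexed by $\{0,1\}^h$. On a bundle we use the de Bruijn averaging matrix $D$, given by
\[
(Du)(c_1,\dots,c_h)=\tfrac12u(c_2,\dots,c_h,0)+\tfrac12u(c_2,\dots,c_h,1).
\]
A \emph{layer} has $wg$ nodes, one bundle for each wire. The layers form a rooted tree with three parts.
\begin{itemize}
\item The \emph{trunk} is a path of $a$ layers starting at the root.
\item The last trunk layer is the root of a complete binary tree of layers of depth $\kappa$.
\item Below each of its $2^\kappa$ leaves hangs a \emph{branch}. This is a path of $a$ \emph{input} layers, then $\ell$ \emph{middle} layers, then $\ell$ \emph{output} layers.
\end{itemize}
In each branch, the first input layer has gate $U_0$, and the first $r$ middle layers have gates $U_1,\dots,U_r$. All other gates are the identity. For a single observation $x$, a layer $\sv$ with gate $V_\sv$ and parent layer $\su$ satisfies
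\begin{equation}\label{eq:sem}
x^{(\sv)}=(V_\sv\otimes D)\,x^{(\su)}+\xi^{(\sv)},\qquad \xi^{(\sv)}\sim\mathcal N(0,I_{wg})\ \text{independently}.
\end{equation}
The root layer is pure noise. We call this DAG a \emph{Fourier tree}. A \emph{Fourier forest} is a disjoint union of Fourier trees and isolated standard normal nodes.

The factorization into gates is the fast Fourier transform of \citet{Good}. Protecting a wire from noise by a bundle goes back to \citet{vN}.

\subsection{Covariance Structure}

Define
\[
\rho=\frac ag\,3^{-r/2-1},\qquad \phi=\sqrt{\frac a{gw}},\qquad f_0=\frac1{\sqrt{agw}}\sum_{k\in\text{trunk}}\xi_k,\qquad \phi_k=\Cov(x_k,f_0).
\]
Then $f_0$ is standard normal, $\rho^2w\ge1/75$, and $\rho/\phi=\sqrt{a/(3g)}\le1/2$.

\begin{lemma}\label{lem:tree}
A Fourier tree has the following properties.
\begin{enumerate}
\item[(i)] In-degrees and out-degrees are at most $18$, and all edge weights have absolute value in $[0.09,0.5]$. Moreover $\Psi_{jj}\le3$ and $\sigma_{\min}(\Psi)\ge1/6$.
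\item[(ii)] For every node $j$ and layer $\sv$, $\sum_{k\in\sv}\Psi_{jk}^2\le4g$.
\item[(iii)] A middle or output node is independent of the nodes outside its branch. If $j$ is an output node, then on the $i$th input layer of its branch, $\Psi_{jk}=2\rho i/a$ for one third of the nodes $k$ and $\Psi_{jk}=-\rho i/a$ for the others.
\item[(iv)] We have $\phi_k=\phi$ on input nodes, $\phi_k=0$ on middle and output nodes, and $0\le\phi_k\le\phi$ on all nodes.
\end{enumerate}
\end{lemma}

In particular, every Fourier forest belongs to $\mathcal C(18,6)$.

Informally, the example works as follows. We take $g$ of order $\log n$ and $\ell/g$ small. An output node with time of order $g^{-2}$ is preceded by a number of inputs of order $w$, and by few other informative nodes. A penalty between $\rho$ and $2\rho$ lets the Lasso use the inputs with positive covariance and discourages the others. The fit then contains a multiple of $f_0$, although the output node is independent of $f_0$. A fraction of order $g^{-2}$ of all residuals acquires this same factor.

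\section{Main Theoretical Results}\label{sec:main}

Assumption~\ref{as:main} is in force throughout this section.

\subsection{The Worst-Case Error of One Update}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a sequence of Fourier forests on $p$ nodes, depending only on $(n,p,A)$, such that for every sequence $\Sigma^*$, w.h.p.
\[
\chi(\widehat\Theta^{(1)})\ge1+c\,\frac{m+\log n}{\log^2n}.
\]
Consequently $\inf_{u>0}\|u\widehat\Theta^{(1)}-\Theta^*\|_2\ge c\min\{1,\eta_n\}$ w.h.p.
\end{theorem}

The theorem covers $\Sigma^*=I_n$. In that case the observations are independent to begin with, yet $\chi(\widehat\Theta^{(1)})$ diverges when $m\gg\log^2n$.

The next result shows that the example is extremal. It also covers a \emph{cross-fitted} estimator $\widehat\Theta^{\rm cf}$, which needs no input. Split the blocks into two halves, as equally as possible. Solve \eqref{eq:natural} on one half, with $N$ replaced by its number of blocks, and keep both the minimizer $\hat\beta_j$ and the minimum $\hat\omega_j^2$. Use them in \eqref{eq:S} to compute the diagonal blocks of $\widehat S$ on the other half. Exchange the halves and repeat. Finally, invert each block.

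\begin{theorem}[Upper bound]\label{thm:upper}
For every sequence of DAGs in $\mathcal C(s,K)$ and every sequence $\Sigma^*$:
\begin{enumerate}
\item[(a)] $\chi(\widehat\Theta^{(1)})=1+O_P(\eta_n)$ and $\|\widehat\Theta^{(1)}-\Theta^*\|_2=O_P(\eta_n)$;
\item[(b)] if $m=o(\log^2n)$, then $\|\widehat\Theta^{\rm cf}-\Theta^*\|_2=O_P(\eta_n)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} assumes no sparsity under the random ordering, no bound on out-degrees and no bound on $\sigma_{\max}(\Psi)$. The two theorems together give a threshold.

\begin{corollary}\label{cor:threshold}
The estimator $\widehat\Theta^{(1)}$ is consistent in operator norm for every sequence of DAGs in $\mathcal C(s,K)$ if and only if $m=o(\log^2n)$. For $m=O(\log n)$, its worst-case error has exact order $1/\log n$.
\end{corollary}

\subsection{Further Iterations and Other Penalties}

The forest in Theorem~\ref{thm:lower} is matched to one penalty. At the cost of at most one more logarithm, one forest serves for a whole range of penalties and for all inputs near $\Theta^*$.

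\begin{theorem}\label{thm:robust}
Let $70\sqrt{\log p/n}\le\lambda_-\le\lambda_+\le10^{-3}$ be deterministic, and put $\Lambda=1+\log(\lambda_+/\lambda_-)$. There are constants $c_0,c>0$ and a sequence of Fourier forests on $p$ nodes such that, for every sequence $\Sigma^*$, the following holds w.h.p. Simultaneously for all $\lambda\in[\lambda_-,\lambda_+]$, all inputs with $\|\Theta'-\Theta^*\|_2\le c_0$, and all choices of $\hat\omega_j^2\in[1/(2K),2K]$,
\[
\chi\big(\mathcal T_\lambda(\Theta')\big)\ge\frac{c\,m}{\Lambda\log^2n}.
\]
If $m\ge C\Lambda\log^2n$, then on this event no two consecutive BCD iterates both lie within distance $c_0$ of $\Theta^*$. In particular, every fixed point and every limit of the algorithm is at distance at least $c_0$ from $\Theta^*$, whatever the initial value.
\end{theorem}

The estimates \eqref{eq:natural} lie in the stated interval w.h.p., by Lemma~\ref{lem:lasso}. Since the conclusion is simultaneous, $\lambda$ may be selected from the data. We always have $\Lambda=O(\log n)$, so $m\gg\log^3n$ suffices for the widest range of penalties.

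\subsection{Comparison to Other Results}\label{sec:compare}

Take $\Sigma^*=I_n$ and $m\asymp\log^2n$. This satisfies the scaling $p\gg N\log^2p\gtrsim n$ under which \citet{LMZ} state \eqref{eq:known}. On our forest, their bound for a true ordering is $O_P(n^{-1/2}\log^{7/2}n)$. Under a random ordering the error stays bounded away from zero. For smaller clusters the procedure remains consistent, but Theorem~\ref{thm:lower} rules out every polynomial rate.

The lower bounds concern this procedure and are not minimax bounds. In the example of Theorem~\ref{thm:lower}, it is better to omit the regressions. The raw Gram matrix $XX^\top$, on which the estimators of \citet{Gemini} are built, gives
\begin{equation}\label{eq:gram}
\chi=1+O_P\big((m+\log n)\sqrt{\log n/n}\big)
\end{equation}
when its diagonal blocks are inverted; see Appendix~\ref{app:gram}.

\citet{vdGB} and \citet{AAZ} control regressions under all orderings at once, by imposing sparsity conditions on the DAGs of all orderings. Theorem~\ref{thm:upper} assumes sparsity under one ordering only. \citet{Guinness} found numerically that random orderings can give accurate sparse approximations of spatial Gaussian processes. We are not aware of an earlier upper or lower bound for de-correlation under a random ordering.

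Our upper bound combines several known devices. Polynomial approximation of an inverse matrix is the method of \citet{DMS}, whose bounds require a bounded condition number. We avoid that requirement by using the chain rule along a random ordering, as in the percolative entropy studied by \citet{AP}, together with sprinkling \citep{AKS}. The passage to the Lasso is the usual slow-rate argument \citep{BvdG}.

\section{Discussion}\label{sec:disc}

For clustered observations, a random ordering turns the polynomial rate \eqref{eq:known} into a logarithmic one, and clusters of size $\log^2n$ already make the update inconsistent. The cause is that shrinkage errors in different regressions can be aligned. Bounded degrees, equal error variances and edge weights bounded away from zero do not prevent this.

The results are asymptotic and worst-case, and our constants are large. They do not contradict the good performance reported by \citet{LMZ} at moderate sizes. We have not studied Lasso penalties outside the range of Theorem~\ref{thm:robust}, heavy penalization of $\Theta$, or the effect of the error in $\widehat\Theta$ on a particular structure learning method. Our upper bound uses either an exact input or cross-fitting. Whether it holds for an inexact input without sample splitting, and what replaces it for connected networks, remain open.

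\appendix

\section{Technical Details of Section~\ref{sec:main}}\label{app:tech}

\subsection{Whitening}

Let $L$ be the block diagonal matrix with $L\Sigma^*L^\top=I$ given by Gram--Schmidt orthogonalization within each block. Then $L^\top L=\Theta^*$, and $Y=LX$ has independent $\mathcal N(0,\Psi)$ rows. Since $\Sigma^*$ has unit diagonal, $X$ and $Y$ share the first row of each block. A subscript $b$ denotes restriction to block $b$.

For an update \eqref{eq:lasso}--\eqref{eq:glasso} with output $\Theta^+$, put $S=L\widehat SL^\top$ and $W=L(\Theta^+)^{-1}L^\top$. Then $\chi(\Theta^+)=\sigma_{\max}(W)/\sigma_{\min}(W)$. By the optimality conditions of \eqref{eq:glasso}, the entries of $(\Theta_b^+)^{-1}-\widehat S_b$ are at most $\lambda_p$ in absolute value. Hence
\begin{equation}\label{eq:W}
\max_b\|W_b-S_b\|_2\le Km\lambda_p=o(\delta_n).
\end{equation}

Given the ordering, let $\beta_j$ and $v_j\in[1/K,K]$ be the population coefficients and residual variance in the regression of node $j$ on all its predecessors. Put $e_j=Y_j-Y\beta_j$. Given the ordering, the vectors $e_j/\sqrt{v_j}$ are independent standard Gaussian, and $e_j$ is independent of $\{Y_k:k\prec j\}$. If $Y$ has $\nu$ rows, define
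\[
F_j(\beta)=\frac1\nu\|Y_j-Y\beta\|_2^2+2\lambda\|\beta\|_1.
\]
Let $\hat\beta_j$ minimize $F_j$, and put $R_j=Y_j-Y\hat\beta_j$ and $\Delta_j=R_j-e_j$. For $\nu=n$ this is problem \eqref{eq:lasso} with input $\Theta^*$, and then $S=p^{-1}\sum_j\hat\omega_j^{-2}R_jR_j^\top$.

If $O$ is orthogonal, then $OY$ has the same law as $Y$. Replacing $Y$ by $OY$ leaves $F_j$ unchanged and multiplies $e_j$, $R_j$ and $\Delta_j$ by $O$. We refer to this as \emph{invariance}.

\subsection{Some Auxiliary Results}

We use three standard inequalities.

\smallskip\noindent(F1) \emph{Bernstein's inequality.} Let $(u_i,u_i')$, $i\le\nu$, be independent copies of a centered Gaussian pair with variances at most $K$. Suppose that $\Var(uu')=\E u^2\,\E u'^2+(\E uu')^2\le V$ and $\log p=o(\nu)$. For fixed $V,z>0$,
\[
\mathbb P\Big(\Big|\frac1\nu\sum_iu_iu_i'-\E uu'\Big|>z\sqrt{\frac{\log p}\nu}\Big)\le2p^{-z^2/(2V)+o(1)}.
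\]

\noindent(F2) \emph{\citet[Theorem 1]{RWY}.} If $Y$ has $\nu$ independent $\mathcal N(0,\Psi)$ rows, then with probability at least $1-Ce^{-c\nu}$, for all $\beta\in\mathbb R^p$,
\[
\frac{\|Y\beta\|_2}{\sqrt\nu}\ge\frac14\|\Psi^{1/2}\beta\|_2-9\sqrt{\max_j\Psi_{jj}\,\frac{\log p}\nu}\ \|\beta\|_1.
\]

\noindent(F3) \emph{The Hanson--Wright inequality \citep{RV}.} For a standard Gaussian vector $\xi$, a symmetric matrix $H$ and $x\ge1$, we have $|\xi^\top H\xi-\tr H|\le Cx\|H\|_f$ with probability at least $1-2e^{-x}$. Let $Z$ be a standard Gaussian matrix with $m$ rows. A union bound over a $1/4$-net of the unit sphere gives $\|ZHZ^\top-(\tr H)I_m\|_2\le C(m+x)\|H\|_f$ with the same probability.

\begin{lemma}\label{lem:inv}
(a) Let $u\in\mathbb R^n$ be spherically symmetric and let $I\subseteq\{1,\dots,n\}$ be fixed. With probability at least $1-p^{-3}$,
\[
\Big|\|u_I\|_2^2-\frac{|I|}n\|u\|_2^2\Big|\le C\,\frac{\sqrt{|I|\log p}+\log p}n\,\|u\|_2^2.
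\]
(b) Let $H$ be a random symmetric $\nu\times\nu$ matrix whose law is invariant under orthogonal conjugation. For a fixed unit vector $u$ and $x\ge1$, with probability at least $1-2e^{-x}-e^{-c\nu}$,
\[
|u^\top Hu-\tr H/\nu|\le Cx\|H\|_f/\nu.
\]
\end{lemma}

\subsection{Regression under a Random Ordering}

\begin{proposition}\label{prop:approx}
Consider a DAG in $\mathcal C(s,K)$ and an integer $d>\sqrt K$. There are vectors $\tilde\beta_j$, depending only on $\Psi$, $d$ and the times, and supported on $\{k:k\prec j\}$, such that
\[
\frac1p\sum_j\E\|\Psi^{1/2}(\tilde\beta_j-\beta_j)\|_2^2\le\frac{11K^4}{d^2},\qquad \frac1p\sum_j\|\tilde\beta_j\|_1^2\le\{24(s+1)\}^{2d}.
\]
\end{proposition}

\begin{lemma}\label{lem:lasso}
Consider DAGs in $\mathcal C(s,K)$, a sample size $\sqrt n\le\nu\le n$, and $\lambda=A\sqrt{\log p/\nu}$. W.h.p., $1/(2K)\le F_j(\hat\beta_j)\le2K$ for all $j$. Moreover, the average over $j$ of each of
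\[
\frac{\|\Delta_j\|_2^2}\nu,\qquad \frac{|e_j^\top\Delta_j|}\nu,\qquad |F_j(\hat\beta_j)-v_j|,\qquad \|\Psi^{1/2}(\hat\beta_j-\beta_j)\|_2^2
\]
is $O_P(\delta_n)$.
\end{lemma}

With $\nu=N$, the lemma shows that w.h.p.\ all $\hat\omega_j^2$ lie in $[1/(2K),2K]$, and that
\begin{equation}\label{eq:omega}
\frac1p\sum_j|\hat\omega_j^{-2}-v_j^{-1}|=O_P(\delta_n).
\end{equation}

\subsection{The Common Factor in the Residuals}

In a Fourier tree, put $t=g^{-2}$ and $\epsilon=\ell/g$. Fix an output node $j$, and let $\mathcal N_j$ be the set of middle and output nodes in its branch. Let $\mathcal S_j$ be the set of nodes $k$ in the input layers $i>0.99a$ of that branch with $\Psi_{jk}>0$ and $\tau_k\le t$. Call $j$ \emph{exposed} if $t<\tau_j\le2t$ and
\begin{equation}\label{eq:exposed}
|\mathcal S_j|\ge\frac w{3000},\qquad \one_{\mathcal S_j}^\top\Psi\one_{\mathcal S_j}\le10w,\qquad \sum_{k\in\mathcal N_j\setminus\{j\},\ \tau_k\le2t}\Psi_{jk}^2\le100\epsilon.
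\end{equation}

\begin{lemma}\label{lem:exposed}
With probability at least $1-32/(\epsilon2^\kappa)$, a Fourier tree has at least $2^\kappa\epsilon w/4$ exposed nodes.
\end{lemma}

\begin{proposition}\label{prop:factor}
Let $\lambda_-,\lambda_+$ and $\Lambda$ be as in Theorem~\ref{thm:robust}, and take $\nu=n$. There are a Fourier forest on $p$ nodes and deterministic vectors $\alpha_1,\dots,\alpha_T\in\mathbb R^p$, with $T\le C\Lambda$, such that the following holds w.h.p. For every $\lambda\in[\lambda_-,\lambda_+]$ we have $\max_j\|R_j\|_2^2\le4n$, and there are $f\in\{Y\alpha_1,\dots,Y\alpha_T\}$ and a set $\mathcal J$ of nodes with
\[
\|f\|_2^2\le4n,\qquad |\mathcal J|\ge c\,p\,\delta_n/\Lambda,\qquad f^\top R_j\le-cn\quad\text{for all }j\in\mathcal J.
\]
\end{proposition}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:lower}}

Use the forest of Proposition~\ref{prop:factor} with $\lambda_-=\lambda_+=\lambda_n$. If $m\ge2$, let $\mathcal R$ be the set of rows that are not first in their block. If $m=1$, let $\mathcal R$ be the set of all rows. In both cases $n'=|\mathcal R|\ge n/2$, and an orthogonal transformation of the rows of $Y$ in $\mathcal R$ leaves every $\hat\omega_j$ unchanged. Hence the law of the submatrix $H=S_{\mathcal R\mathcal R}$ is invariant under orthogonal conjugation. Write $\mu_1$ for its largest eigenvalue and $\bar\mu=\tr H/n'$.

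\emph{Step 1: the spectrum of $H$.} W.h.p.\ $\bar\mu\le C$, because $\|R_j\|_2^2\le4n$ and $\hat\omega_j^2\ge1/(2K)$. Apply Lemma~\ref{lem:inv}(a) to all vectors $Y\alpha_i\pm R_j$. By polarization, w.h.p.
\[
f_{\mathcal R}^\top R_{j,\mathcal R}=\frac{n'}n\,f^\top R_j+O(\sqrt{n\log p})\le-cn\qquad\text{for all }j\in\mathcal J.
\]
It follows that w.h.p.
\begin{equation}\label{eq:spike}
\mu_1\ge\frac1{2Kp}\sum_{j\in\mathcal J}\frac{(f_{\mathcal R}^\top R_{j,\mathcal R})^2}{\|f\|_2^2}\ge c\,n\delta_n.
\end{equation}
Next, write $S=(G_1+G_2)(G_1+G_2)^\top$, where $G_1$ and $G_2$ have columns $e_j/(\hat\omega_j\sqrt p)$ and $\Delta_j/(\hat\omega_j\sqrt p)$. Since $p\ge n$, an $n\times p$ standard Gaussian matrix has norm at most $3\sqrt p$ w.h.p., so $\|G_1\|_2\le C$. Lemma~\ref{lem:lasso} gives $\|G_2\|_f^2=O_P(n\delta_n)$. Therefore
\begin{equation}\label{eq:frob}
\mu_1\le\|H\|_f\le\sqrt n\,\|G_1\|_2^2+2\|G_1\|_2\|G_2\|_f+\|G_2\|_f^2=O_P(n\delta_n).
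\end{equation}

\emph{Step 2: a block that sees the large eigenvalue.} In law, $H=O\diag(\mu_1,\dots,\mu_{n'})O^\top$, where $O$ is Haar distributed and independent of the eigenvalues. We work with this representation. The first column $u$ of $O$ is uniform on the sphere, so $\max_iu_i^2\ge\log n/n$ w.h.p. Choose the block $b$ that maximizes $\zeta=\|u_b\|_2^2$. Then also $\zeta\ge1/N=m/n$, and so w.h.p.
\[
\zeta\ge(m+\log n)/(2n).
\]
Let $u'$ be $u_b/\sqrt\zeta$ extended by zeros. Then $u'=\sqrt\zeta\,u+\sqrt{1-\zeta}\,u''$, where $u''\perp u$ is a unit vector determined by $u$. Given $u$ and the eigenvalues, the restriction of $H$ to $u^\perp$ has an orthogonally invariant law. By Lemma~\ref{lem:inv}(b) and \eqref{eq:frob},
\[
u''^\top Hu''=\frac{\tr H-\mu_1}{n'-1}+O_P(\delta_n)\ge\bar\mu-O_P(\delta_n).
\]
Hence $u'^\top Hu'\ge\bar\mu+\zeta(\mu_1-\bar\mu)-O_P(\delta_n)$. By \eqref{eq:spike} and $\delta_n=o(\eta_n)$, this is at least $\bar\mu+c\eta_n$ w.h.p.

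\emph{Step 3: conclusion.} The unit vector $u'$ is supported in one block, and some diagonal entry of $H$ is at most $\bar\mu$. By \eqref{eq:W}, w.h.p.
\[
\sigma_{\max}(W)\ge\bar\mu+c\eta_n-o(\delta_n),\qquad \sigma_{\min}(W)\le\bar\mu+o(\delta_n).
\]
Since $\bar\mu\le C$, we get $\chi(\widehat\Theta^{(1)})\ge1+c\eta_n$. The second claim follows from \eqref{eq:chi}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

(a) First replace the weights $\hat\omega_j^{-2}$ by $v_j^{-1}$, and write
\[
S^0=\frac1p\sum_j\frac{R_jR_j^\top}{v_j}=\underbrace{\frac1p\sum_j\frac{e_je_j^\top}{v_j}}_{H_1}+\underbrace{\frac1p\sum_j\frac{e_j\Delta_j^\top+\Delta_je_j^\top}{v_j}}_{H_2}+\underbrace{\frac1p\sum_j\frac{\Delta_j\Delta_j^\top}{v_j}}_{H_3}.
\]
The matrix $H_1$ is the sample covariance of $p$ standard Gaussian vectors. The entries of $H_1-I$ are thus uniformly $O_P(\sqrt{\log n/p})$.

The law of $H_2$ is orthogonally invariant. Lemma~\ref{lem:lasso} gives $\tr H_2/n=O_P(\delta_n)$ and
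\[
\|H_2\|_f\le\frac{2K}p\,\|(e_1,\dots,e_p)\|_2\Big(\sum_j\|\Delta_j\|_2^2\Big)^{1/2}=O_P(\sqrt n).
\]
Apply Lemma~\ref{lem:inv}(b) with $x=3\log n$ to the coordinate vectors and their normalized pairwise sums. The entries of $H_2-(\tr H_2/n)I$ are then uniformly $O_P(\log n/\sqrt n)$. Since $m\log n/\sqrt n=o(\delta_n)$,
\begin{equation}\label{eq:H12}
\max_b\|(H_1+H_2)_b-I\|_2=O_P(\delta_n).
\end{equation}

By invariance and Lemma~\ref{lem:inv}(a), w.h.p.\ for all $j$ and $b$,
\[
\|\Delta_{j,b}\|_2^2\le C(m+\log n)\|\Delta_j\|_2^2/n,\qquad \|R_{j,b}\|_2^2\le C(m+\log n).
\]
The second bound also uses $\|R_j\|_2^2/n\le F_j(\hat\beta_j)\le2K$. The first bound and Lemma~\ref{lem:lasso} give $\max_b\|(H_3)_b\|_2=O_P(\eta_n)$. The second bound and \eqref{eq:omega} give $\max_b\|S_b-S^0_b\|_2=O_P(\eta_n)$. With \eqref{eq:W} and \eqref{eq:H12}, we obtain $\|W-I\|_2=O_P(\eta_n)$.

Finally, $H_3\succeq0$, and $S\succeq S^0/(2K^2)$ w.h.p. So \eqref{eq:H12} and \eqref{eq:W} give $\sigma_{\min}(W)\ge c$ w.h.p. Both claims follow, because
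\[
\chi(\widehat\Theta^{(1)})-1\le\frac{2\|W-I\|_2}{\sigma_{\min}(W)},\qquad \|\widehat\Theta^{(1)}-\Theta^*\|_2\le\frac{K\|W-I\|_2}{\sigma_{\min}(W)}.
\]

(b) Condition on the ordering and on the half used for fitting. For a block $b$ in the other half, $Y_b=Z\Psi^{1/2}$ with $Z$ standard Gaussian. Thus $L_b\widehat S_bL_b^\top=ZHZ^\top$ with $H=(G_1+G_2)(G_1+G_2)^\top$, where the $j$th columns of $G_1$ and $G_2$ are now
\[
\frac{\Psi^{1/2}(\iota_j-\beta_j)}{\hat\omega_j\sqrt p}\qquad\text{and}\qquad\frac{\Psi^{1/2}(\beta_j-\hat\beta_j)}{\hat\omega_j\sqrt p}.
\]
By the definition of $\beta_j$, these two columns are orthogonal. The columns of $G_1$ are also mutually orthogonal, with squared norms $v_j/(p\hat\omega_j^2)$. Lemma~\ref{lem:lasso} gives $\|G_2\|_f^2=O_P(\delta_n)$ and $\|G_1\|_f^2=1+O_P(\delta_n)$, and w.h.p.\ $\|G_1\|_2^2\le C/p$. Hence
\[
\tr H=1+O_P(\delta_n),\qquad \|H\|_f=O_P(p^{-1/2}+\delta_n)=O_P(\delta_n).
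\]
Apply (F3) with $x=2\log n$ to every block, and do the same for the other half. This gives $\max_b\|L_b\widehat S_bL_b^\top-I\|_2=O_P(\eta_n)$. Since $\eta_n\to0$, inversion proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}

Work on the event of Proposition~\ref{prop:factor}. The rest of the argument is deterministic. Fix $\lambda$, $\Theta'$ and the weights, and put $M=L^{-\top}\Theta'L^{-1}$. Then $\|M-I\|_2\le Kc_0\le1/2$ if $c_0$ is small.

Let $\beta'_j$ solve \eqref{eq:lasso} with input $\Theta'$, and let $R'_j=Y_j-Y\beta'_j$. On the coordinates $k\prec j$, the vectors $Y^\top MR'_j/n$ and $Y^\top R_j/n$ are subgradients of $\lambda\|\cdot\|_1$ at $\beta'_j$ and $\hat\beta_j$. Monotonicity of the subdifferential gives $(MR_j'-R_j)^\top(R_j-R'_j)\ge0$, that is,
\[
(R_j-R'_j)^\top M(R_j-R'_j)\le(R_j-R'_j)^\top(M-I)R_j.
\]
Hence $\|R_j-R_j'\|_2\le2Kc_0\|R_j\|_2$. For small $c_0$, it follows that $\|R'_j\|_2^2\le16n$ for all $j$, and that $f^\top R'_j\le-cn$ for $j\in\mathcal J$.

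Here $S=p^{-1}\sum_j\hat\omega_j^{-2}R'_jR_j'^\top$. Testing each block against $f_b$ and using the Cauchy--Schwarz inequality,
\[
\sum_b\sigma_{\max}(S_b)\ge\frac1{2Kp}\sum_{j\in\mathcal J}\sum_b\frac{(f_b^\top R'_{j,b})^2}{\|f_b\|_2^2}\ge\frac1{2Kp}\sum_{j\in\mathcal J}\frac{(f^\top R'_j)^2}{\|f\|_2^2}\ge\frac{c\,n\delta_n}\Lambda.
\]
So some block has $\sigma_{\max}(S_b)\ge cm\delta_n/\Lambda$. Some diagonal entry of $S$ is at most $\tr S/n\le32K$. By \eqref{eq:W}, $\chi\ge(cm\delta_n/\Lambda-1)/(32K+1)$ for large $n$. Together with $\chi\ge1$, this proves the displayed bound.

If $m\ge C\Lambda\log^2n$, the output has $\chi\ge2$. By \eqref{eq:chi}, its distance from $\Theta^*$ is at least $1/(3K)$. We may take $c_0<1/(3K)$, and the remaining claims follow. \qed

\section{Proofs of Intermediate Results}

\subsection{Proof of Proposition~\ref{prop:approx}}

Put $Q=\Psi^{-1}$ and $\sigma=K/d^2<1$. The eigenvalues of $Q$ and of its principal submatrices lie in $(0,K]$. Let $T_d$ be the Chebyshev polynomial of degree $d$, and define
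\[
q(x)=\frac{1-T_d(1-2x/K)}{2d^2x/K}=\sum_{i=0}^{d-1}a_i(x/K)^i.
\]
For $x=K\sin^2\theta$ we have $q(x)=\sin^2(d\theta)/(d\sin\theta)^2$. Hence $a_0=1$ and
\begin{equation}\label{eq:q}
0\le q(x)\le\min\{1,\sigma/x\}\le\frac{2\sigma}{x+\sigma}\qquad(0<x\le K).
\end{equation}
The polynomial $T_d(1-2x)$ has only positive roots, so its coefficients alternate in sign. Their absolute values sum to $T_d(3)\le6^d$, and therefore $\sum_i|a_i|\le6^d$.

\emph{Step 1: construction.} If $\tau_j\le\sigma$, set $\tilde\beta_j=0$. Otherwise split the predecessors of $j$ into
\[
P_1=\{k:\tau_k<\tau_j-\sigma\},\qquad P_2=\{k:\tau_j-\sigma\le\tau_k<\tau_j\}.
\]
Let $V$ be the complement of $P_1$, so that $j\in V$. Given $\tau_j$ and $P_1$, the nodes of $V\setminus\{j\}$ belong to $P_2$ independently, each with probability $\pi=\sigma/(1-\tau_j+\sigma)\ge\sigma$. Define, extending by zero outside $V$,
\[
y=q(Q_{VV})\iota_j,\qquad z=Q_{VV}^{-1}(\iota_j-y),\qquad \hat y_k=y_k\one\{k\in P_2\}/\pi.
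\]
Set $\tilde\beta_j=\iota_j-y-Qz+\hat y$. The vector $\iota_j-y-Qz$ vanishes on $V$, so $\tilde\beta_j$ is supported on $P_1\cup P_2$.

\emph{Step 2: conditional risk.} Let $\mu$ be the spectral measure of $Q_{VV}$ at $\iota_j$, and put
\[
v=\int\frac{d\mu(x)}x\le K,\qquad v'=\int\frac{d\mu(x)}{x+\sigma}.
\]
These are the conditional variances of node $j$ given the nodes in $P_1$, under the precision matrices $Q$ and $Q+\sigma I$ respectively. Given $\tau_j$ and $P_1$, the vector $\iota_j-\tilde\beta_j=Qz+y-\hat y$ has independent coordinates and mean $Qz+y_j\iota_j$. Thus
\[
\E\big[\|\Psi^{1/2}(\iota_j-\tilde\beta_j)\|_2^2\ \big|\ \tau_j,P_1\big]\le z^\top Qz+2y_jz_j+Ky_j^2+\frac K\sigma\|y\|_2^2.
\]
By \eqref{eq:q},
\begin{gather*}
z^\top Qz=\int\frac{(1-q)^2}x\,d\mu\le v,\qquad 0\le z_j=\int\frac{1-q}x\,d\mu\le K,\\
0\le y_j=\int q\,d\mu\le\min\{1,2K\sigma\},\qquad \frac{\|y\|_2^2}\sigma\le\int\frac{4\sigma}{(x+\sigma)^2}\,d\mu\le4(v-v').
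\end{gather*}
The conditional risk is therefore at most $v+4K(v-v')+6K^2\sigma$.

\emph{Step 3: averaging over the ordering.} Let $v'_j\le v_j$ be the analogue of $v_j$ for the precision matrix $Q+\sigma I$. Given $\tau_j=u>\sigma$, the set $P_1$ has the law that the full predecessor set has given $\tau_j=u-\sigma$. Integrate over $u\in(\sigma,1)$, using $v+4K(v-v')\ge0$, and bound the risk by $K$ when $u\le\sigma$. This gives
\[
\E\|\Psi^{1/2}(\iota_j-\tilde\beta_j)\|_2^2\le\E\{v_j+4K(v_j-v'_j)\}+7K^2\sigma.
\]
By orthogonality, the left side equals $\E v_j+\E\|\Psi^{1/2}(\tilde\beta_j-\beta_j)\|_2^2$. For every ordering, $\prod_jv_j=1/\det Q$ and $\prod_jv'_j=1/\det(Q+\sigma I)$. Consequently
\[
\sum_j(v_j-v'_j)\le K\sum_j\log\frac{v_j}{v'_j}=K\log\det(I+\sigma\Psi)\le K^2\sigma p.
\]
The average excess risk is at most $(4K^3+7K^2)\sigma\le11K^4/d^2$.

\emph{Step 4: the $\ell_1$ norms.} In this step, absolute values of vectors and matrices are entrywise. Write $Q=GG^\top$ with $G=(I-B^*)\Omega^{*-1/2}$. Each column of $G$ has at most $s+1$ nonzero entries, and the $k$th row has squared norm $Q_{kk}\le K$. For every vector $u$,
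\[
\big\||G|^\top u\big\|_2^2\le(s+1)\sum_{j,k}G_{kj}^2u_k^2\le(s+1)K\|u\|_2^2.
\]
Hence $M=|G||G|^\top/K$ satisfies $\|M\|_2\le s+1$ and $|Q|/K\le M$ entrywise. Put $M_*=\sum_i|a_i|M^i$ and $b_j=\one^\top M_*\iota_j\ge1$. Expanding $y$ and $z$ in powers of $Q_{VV}$ shows that $|y|$ and $|Qz|$ are both at most $M_*\iota_j$. Therefore
\[
\|\tilde\beta_j\|_1\le1+(2+1/\sigma)b_j\le(3+d^2)b_j\le4^db_j.
\]
Finally, $\sum_jb_j^2=\|M_*\one\|_2^2\le p\{6(s+1)\}^{2d}$. \qed

\subsection{Proof of Lemma~\ref{lem:lasso}}

Condition on the ordering and use (F1) with $A\ge5K$. W.h.p., for all $j$ and all $k\prec j$,
\[
\frac{|e_j^\top Y_k|}\nu\le\frac\lambda2,\qquad \frac{|e_j^\top Y\beta_j|}\nu\le\frac\lambda2,\qquad \Big|\frac{\|e_j\|_2^2}\nu-v_j\Big|\le\lambda,\qquad \frac{\|Y_j\|_2^2}\nu\le2K.
\]
Put $\bar v_j=(\|e_j\|_2^2+2e_j^\top Y\beta_j)/\nu$, so that $|\bar v_j-v_j|\le2\lambda$. Expanding the square gives, for every admissible $\beta$,
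\begin{equation}\label{eq:basic}
\frac{\|Y(\beta-\beta_j)\|_2^2}\nu+\lambda\|\beta\|_1\le F_j(\beta)-\bar v_j\le\frac{\|Y(\beta-\beta_j)\|_2^2}\nu+3\lambda\|\beta\|_1.
\end{equation}
In particular, $1/(2K)\le\bar v_j\le F_j(\hat\beta_j)\le F_j(0)\le2K$ for large $n$.

Apply Proposition~\ref{prop:approx} with the largest $d$ such that $\{24(s+1)\}^{2d}\le1/\lambda$. Then $d\asymp\log n$, and the average of $(\lambda\|\tilde\beta_j\|_1)^2$ is at most $\lambda=o(\delta_n^2)$. The vectors $\tilde\beta_j-\beta_j$ are independent of $Y$. By Markov's inequality, the averages of $\|\Psi^{1/2}(\tilde\beta_j-\beta_j)\|_2^2$ and $\|Y(\tilde\beta_j-\beta_j)\|_2^2/\nu$ are both $O_P(\delta_n)$.

Now use $F_j(\hat\beta_j)\le F_j(\tilde\beta_j)$ in \eqref{eq:basic}. The averages of $\|\Delta_j\|_2^2/\nu$, $\lambda\|\hat\beta_j\|_1$ and $|F_j(\hat\beta_j)-v_j|$ are all $O_P(\delta_n)$. So is the average of $|e_j^\top\Delta_j|/\nu\le\lambda(1+\|\hat\beta_j\|_1)/2$. Finally, (F2) gives
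\[
\|\Psi^{1/2}(\hat\beta_j-\tilde\beta_j)\|_2^2\le C\Big\{\frac{\|Y(\hat\beta_j-\tilde\beta_j)\|_2^2}\nu+(\lambda\|\hat\beta_j\|_1)^2+(\lambda\|\tilde\beta_j\|_1)^2\Big\}.
\]
Since $\lambda\|\hat\beta_j\|_1\le K$, the right side has average $O_P(\delta_n)$. The triangle inequality completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:factor}}

\emph{Step 1: the forest.} Let $\epsilon\le1/32$ be a negative power of two, to be fixed in Step 4 as an absolute constant. Let $\ell$ be the power of two in $[\log_2p,2\log_2p)$, and put $g=\ell/\epsilon$. Let $\lambda^{(1)},\dots,\lambda^{(T)}$ be the numbers $1.005^{i-1}\lambda_-$ that do not exceed $\lambda_+$. Then $T\le C\Lambda\le C\log n$. We build one Fourier tree for each $i$. Choose the integer $r$ such that
\[
\vartheta:=3^{r/2+1}\lambda^{(i)}/1.74\in[1/4,\sqrt3/4),
\]
and put $a=\lfloor\vartheta g\rfloor$ and $\kappa=\lfloor\log_2\{p/(Tg^2w)\}\rfloor$. We have $r\ge9$ because $\lambda^{(i)}\le10^{-3}$, and $w\le(\lambda^{(i)})^{-2}\le n$. Summing a geometric series over the trees,
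\begin{equation}\label{eq:sumkappa}
\sum_{\text{trees}}2^{-\kappa}\le\frac{CTg^2}{p\lambda_-^2}\le\frac{Cn\log^2n}p\to0.
\end{equation}
Thus \eqref{eq:params} holds for large $n$. Each tree has at most $2^\kappa g^2w\le p/T$ nodes, and we add isolated nodes to reach $p$. For large $n$, the $i$th tree has $\lambda^{(i)}/\rho\in[1.74,1.75]$. Every $\lambda\in[\lambda_-,\lambda_+]$ is therefore matched by a tree with
\begin{equation}\label{eq:match}
1.74\rho\le\lambda\le1.76\rho.
\end{equation}
The variable $f_0$ of the $i$th tree is a linear function $x^\top\alpha_i$ of the observation. This defines $\alpha_i$.

\emph{Step 2: the good event.} By Lemma~\ref{lem:exposed} and \eqref{eq:sumkappa}, w.h.p.\ every tree has at least $\epsilon p/(8Tg^2)\ge cp\delta_n/\Lambda$ exposed nodes. Put $\widehat\Psi=Y^\top Y/n$ and $\varsigma=\sqrt{\log p/n}\le\lambda_-/70$. By (F1) and $\Psi_{jj}\le3$, the following hold w.h.p.\ for all nodes and all trees, where $f=Y\alpha_i$ and $\phi_k$ refer to the same tree:
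\begin{itemize}
\item $|\widehat\Psi_{jk}-\Psi_{jk}|\le9\varsigma$ (take $V=18$);
\item $|\widehat\Psi_{jk}-\Psi_{jk}|\le7\varsigma$ whenever $|\Psi_{jk}|\le1$ (take $V=10$);
\item $|f^\top Y_k/n-\phi_k|\le7\varsigma$ and $\|f\|_2^2\le4n$.
\end{itemize}
The sets $\mathcal S_j$ depend only on the times. By chi-square tails, w.h.p.\ $\|Y\one_{\mathcal S_j}\|_2^2/n\le20w$ for every exposed $j$. We also include the event in (F2). None of these events depends on $\lambda$.

Fix $\lambda$, a tree satisfying \eqref{eq:match}, and its vector $f$. For every node, $F_j(\hat\beta_j)\le F_j(0)\le4$. Hence $\|R_j\|_2^2\le4n$, $\|Y\hat\beta_j\|_2\le4\sqrt n$ and $\lambda\|\hat\beta_j\|_1\le2$. With (F2) and $\sigma_{\min}(\Psi)\ge1/6$, this gives
\begin{equation}\label{eq:l2}
\|\hat\beta_j\|_2\le4\sqrt6\,(4+18\sqrt3/70)\le44.
\end{equation}
Let $\mathcal J$ be the set of exposed nodes of the tree, and fix $j\in\mathcal J$. The vector $\hat\beta_j$ maximizes the gain
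\[
\Gamma(\beta)=F_j(0)-F_j(\beta)=2\sum_k\beta_k\widehat\Psi_{jk}-\frac{\|Y\beta\|_2^2}n-2\lambda\|\beta\|_1.
\]

\emph{Step 3: the gain is bounded below.} Every $k\in\mathcal S_j$ precedes $j$. By Lemma~\ref{lem:tree}(iii) and \eqref{eq:match}, it satisfies $\widehat\Psi_{jk}-\lambda\ge1.98\rho-1.1\lambda\ge0.04\rho$. Optimizing over positive multiples of $\one_{\mathcal S_j}$ gives
\[
\Gamma(\hat\beta_j)\ge\frac{(0.04\rho w/3000)^2}{20w}\ge c_1:=\frac{(0.04/3000)^2}{1500},
\]
because $\rho^2w\ge1/75$. The constant $c_1$ does not depend on $\epsilon$.

\emph{Step 4: this gain forces a loading on $f$.} Put $\theta=\rho/(2\phi)\le1/4$. We claim that
\[
|\Psi_{jk}-\theta\phi_k|\le1.5\rho\qquad\text{for all }k\notin\mathcal N_j.
\]
For an input node in the branch of $j$, we have $\Psi_{jk}\in[-\rho,2\rho]$ and $\theta\phi_k=\rho/2$. For a node outside the branch, $\Psi_{jk}=0$ and $0\le\theta\phi_k\le\rho/2$. This proves the claim. Hence
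\[
|\widehat\Psi_{jk}-\theta\phi_k|\le1.5\rho+0.1\lambda\le0.97\lambda\qquad(k\notin\mathcal N_j).
\]
For $k\in\mathcal N_j$ we have $\phi_k=0$ and $|\widehat\Psi_{jk}-\Psi_{jk}|\le0.97\lambda$. Write $\hat\beta_{kj}$ for the coordinates of $\hat\beta_j$. All predecessors of $j$ have times at most $2t$, so \eqref{eq:exposed} and \eqref{eq:l2} give $\sum_{k\in\mathcal N_j}\hat\beta_{kj}\Psi_{jk}\le440\sqrt\epsilon$. Altogether,
\[
c_1\le\Gamma(\hat\beta_j)\le2\theta\sum_k\phi_k\hat\beta_{kj}+880\sqrt\epsilon-0.06\lambda\|\hat\beta_j\|_1.
\]
Fix $\epsilon$ so that $880\sqrt\epsilon\le c_1/2$. Since $0<2\theta\le1/2$, we obtain $\sum_k\phi_k\hat\beta_{kj}\ge c_1+0.12\lambda\|\hat\beta_j\|_1$. Therefore
\[
\frac{f^\top Y\hat\beta_j}n\ge\sum_k\phi_k\hat\beta_{kj}-0.1\lambda\|\hat\beta_j\|_1\ge c_1.
\]
On the other hand $\phi_j=0$, so $f^\top Y_j/n\le7\varsigma\to0$. Thus $f^\top R_j\le-c_1n/2$ for large $n$. \qed

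\section{Proofs of Other Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:tree}}

Let $\psi$ be a character of $\mathbb Z_3$, and consider functions on wires of the form $u(y)\psi(z)$. If $\psi$ is trivial, each $U_i$ with $i\ge1$ annihilates them. Otherwise $U_i$ preserves this form, and acts on the $i$th coordinate of $y$ by the unitary matrix $3^{-1/2}\psi(-y_iy_i')$. It follows that all gates have norm one, that $U_1U_0=0$, and that $U=U_r\cdots U_1$ has entries
\begin{equation}\label{eq:U}
U[(y,z),(y',z')]=3^{-r/2}\Big(\one\{z-z'=\langle y,y'\rangle\}-\frac13\Big).
\end{equation}
Indeed, the two sides of \eqref{eq:U} act identically for each of the three characters.

The matrix $D$ is doubly stochastic. Each row of $D^i$ is uniform on $2^{\min\{i,h\}}$ entries, and $D^i=J_g/g$ for $i\ge h$. Solving \eqref{eq:sem} gives $x^{(\sv)}=\sum_\su\Pi_{\sv\su}\xi^{(\su)}$, where the sum is over $\sv$ and its ancestors. If $\su$ lies $i$ levels above $\sv$, then $\Pi_{\sv\su}$ is a product of gates tensored with $D^i$. Its norm is at most one, and its rows have squared norm at most $2^{-\min\{i,h\}}$. By \eqref{eq:params}, a path from the root has at most $g$ layers.

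(i) Gates have at most nine nonzero entries in each row and column, and $D$ has two. A layer with two children passes through identity gates. This gives the degree bounds. The absolute edge weights are $1/2$, $1/6$, $1/(3\sqrt3)$ and $1/(6\sqrt3)$. Next, $\Psi_{jj}\le\sum_{i<g}2^{-\min\{i,h\}}\le3$. Each layer has at most two children, so $\|B^*\|_2\le\sqrt2$ and $\|\Psi^{-1}\|_2\le(1+\sqrt2)^2<6$.

(ii) Expand the covariance over the common ancestors of the two layers. The vector $(\Psi_{jk})_{k\in\sv}$ then has norm at most $\sum_{i<g}2^{-\min\{i,h\}/2}\le3.5+\sqrt g\le2\sqrt g$.

(iii) Since $U_1U_0=0$, a middle or output node is a function of the noise in its own branch. This noise affects no node outside the branch. From any input layer to an output layer the transfer matrix is $U\otimes J_g/g$, because $\ell\ge h$. Also $J_gD^\top=J_g$. The covariance between an output layer and the $i$th input layer is thus a sum of $i$ equal terms, namely $i\,U\otimes J_g/g$. Now use \eqref{eq:U}.

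(iv) The all-ones vector is fixed by $D$ and $U_0$, and is annihilated by $U_1$. Before the middle layers, $\phi_k$ therefore equals $(agw)^{-1/2}$ times the number of trunk layers at or above the layer of $k$. From the first middle layer on, it is zero. \qed

\subsection{Proof of Lemma~\ref{lem:exposed}}

Fix an output node $j$. The conditions in \eqref{eq:exposed} do not involve $\tau_j$. By Lemma~\ref{lem:tree}(iii), $|\mathcal S_j|$ is binomial with a mean $\mu$ satisfying
\[
w/1500\le0.01\,agwt/3\le\mu\le agwt/3\le w/6.
\]
By Chebyshev's inequality and $w\ge3^{10}$, the first condition fails with probability at most $4/\mu\le0.11$.

No gate before the middle layers mixes different labels $y$. An input node is thus correlated with at most $3ag$ input nodes of its branch. Hence
\[
\E\,\one_{\mathcal S_j}^\top\Psi\one_{\mathcal S_j}\le3\mu(1+3agt)\le1.25w.
\]
By Lemma~\ref{lem:tree}(ii), the sum in the third condition has mean at most $2t\cdot2\ell\cdot4g=16\epsilon$. By Markov's inequality, the second and third conditions fail with probabilities at most $0.125$ and $0.16$. So $j$ is exposed with probability at least $t/2$.

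A branch has $\ell gw$ output nodes, and $\ell gwt=\epsilon w$. Its number of exposed nodes has mean at least $\epsilon w/2$. This number is bounded by a binomial variable of mean $\epsilon w$, so its variance is at most $\epsilon w+(\epsilon w)^2$. Different branches involve disjoint sets of times and are independent. Chebyshev's inequality bounds the failure probability by $16\{1+1/(\epsilon w)\}2^{-\kappa}\le32/(\epsilon2^\kappa)$. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}

(a) In law, $u=\|u\|_2\,\xi/\|\xi\|_2$ for an independent standard Gaussian vector $\xi$. By chi-square tail bounds, with the stated probability,
\[
\big|\|\xi_I\|_2^2-|I|\big|\le C(\sqrt{|I|\log p}+\log p),\qquad \big|\|\xi\|_2^2-n\big|\le C\sqrt{n\log p}.
\]
Taking the ratio gives the claim, since $\log p=o(n)$.

(b) Put $H_0=H-(\tr H/\nu)I$, so that $\tr H_0=0$ and $\|H_0\|_f\le\|H\|_f$. Jointly with $\|H\|_f$, the variable $u^\top H_0u$ has the law of $\xi^\top H_0\xi/\|\xi\|_2^2$, with $\xi$ standard Gaussian and independent of $H$. Apply (F3), and use $\|\xi\|_2^2\ge\nu/2$, which fails with probability at most $e^{-c\nu}$. \qed

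\subsection{Proof of \eqref{eq:gram}}\label{app:gram}

The forest of Theorem~\ref{thm:lower} has one tree, and $3^{-r}\asymp\log n/n$. Two nodes above the middle layers are independent unless they have the same label $y$. By Lemma~\ref{lem:tree}(ii) and (iii), the row of $\Psi$ for a middle or output node has squared norm at most $4g^2$. Hence
\[
\|\Psi\|_f^2\le9p^23^{-r}+8pg^2+p.
\]
Since $\tr\Psi\ge p$, we get $\|\Psi\|_f/\tr\Psi\le C\sqrt{\log n/n}$. By (F3), $\max_b\|Y_bY_b^\top/\tr\Psi-I\|_2=O_P\{(m+\log n)\sqrt{\log n/n}\}$. This tends to zero and gives \eqref{eq:gram}. \qed

\end{document}
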